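\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\title{A Minimax Optimal Kernel Bayes' Rule\\ for Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods perform Bayesian inference from samples by composing estimated conditional kernel means. Existing bounds for kernel Bayes' rule lose a fixed fraction of the exponent of convergence at each application. We determine the actual cost of composition. Consider a Bayesian network with $N$ nodes and bounded degree, with $n$ training examples for each conditional distribution. Under a range condition and a lower bound on the densities, the minimax squared error of the posterior kernel mean is of order $\min\{1,N/n\}$ for finite-valued observations, and $\min\{1,Nn^{-2s/(2s+d)}\}$ for $s$-smooth observations in dimension $d$. The hidden variables may take values in general spaces, and no decay of correlations is assumed. The rate is attained by a Gram matrix estimator with signed weights. The main tool is a deterministic chain rule. It shows that the signed network has the same law of observations as a probability model whose Kullback--Leibler divergence from the truth is bounded by a sum of squared local kernel discrepancies.
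\end{abstract}

\section{Introduction}

A probability distribution can be represented by its mean in a reproducing kernel Hilbert space (RKHS), and a conditional distribution by an operator between two such spaces \cite{SHSF}. Both are estimated from examples by Gram matrix computations. Fukumizu, Song and Gretton \cite{FSG} added Bayes' rule to this calculus. Together with kernel belief propagation \cite{SGG,SGBLG}, their work suggests a general method: learn each part of a probabilistic model from samples, and combine the parts by the rules of probability, without estimating the densities of the hidden variables.

The method is meant to be applied repeatedly, but its guarantees deteriorate under repetition. In \cite{FSG}, a prior known to accuracy $n^{-\alpha}$ gives a posterior with guaranteed accuracy at best $n^{-8\alpha/27}$ at a given observation. After $t$ updates the exponent has been multiplied by $(8/27)^t$. The bound for the importance weighted rule of Xu et al.\ \cite{XCDG} also multiplies the exponent by a constant smaller than one. There is an evident obstacle to doing better. The estimated conditional distributions are discrete and have negative weights. They need not contract total variation, and their Kullback--Leibler divergence from the truth is not defined, so the usual ways of adding up errors are unavailable.

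In this paper we find the statistical cost of inference in a model with $N$ parts. Let $r_n$ be the squared error rate for estimating the density of \emph{one observed variable} from $n$ examples. For Bayesian networks of bounded degree, under the assumptions of Section \ref{sec:prelim}, we prove
\begin{equation}\label{eq:main}
 \inf_{\wh m}\ \sup\ \E\|\wh m-m_{u|Y}\|^2\ \asymp\ \min\{1,Nr_n\},
\end{equation}
where $m_{u|Y}$ is the posterior kernel mean of a hidden variable given all the observations. Composition therefore leaves the exponent unchanged. The upper bound holds for general hidden spaces, while the lower bound already holds for binary hidden variables. The samples for different nodes may be arbitrarily dependent, and one sample may be reused throughout the network, as is done in filtering.

The reason is that the negative weights cancel in a precise sense. Once each conditional kernel mean is accurate to within a fixed constant, independent of $N$, the signed network gives \emph{every} vector of observations a positive likelihood. This likelihood is exactly that of a probability model $Q$, and the divergence between the true model and $Q$ is bounded by the sum of the squared local errors. These errors are measured by a maximum mean discrepancy, a norm weak enough that hidden variables do not affect the rate. We construct $Q$ by writing its density relative to the true model as the partition function of a polymer system.

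Our estimator uses the weights of \cite{SHSF}, and our analysis uses the tensor features of \cite{SGG,SGBLG}. We condition by multiplying with an estimated likelihood, as in kernel belief propagation, instead of using the squared regularization of \cite{FSG}. Optimal rates for one conditional kernel mean are known \cite{LMMG}. It is also known that an average of an undersmoothed regression can converge at the parametric rate \cite{Newey,HMZ}; Lemma \ref{lma:ridge} is an instance of this principle. The new step is the passage from such local estimates to a whole network, with sharp dependence on its size.

Several other lines of work are related. Kanagawa et al.\ \cite{KNGF} combine kernel Bayes' rule with sampling from a known transition model. For mixing hidden Markov chains, \cite{CCGR,DGL} obtain bounds uniform in time from approximations of the model in strong norms. The sample complexity of discrete networks is studied in \cite{Dasgupta,CDKS}. Subadditivity of squared Hellinger distance over a network is due to Daskalakis and Pan \cite{DP}. The closest result to our chain rule is that of Ding, Daskalakis and Feizi \cite{DDF}, who bound the symmetrized Kullback--Leibler divergence by a sum of integral probability metrics. They require two probability models with bounded Lipschitz local log likelihood ratios. Their metrics enter to the first power, with an additive error that depends on the dimension. To our knowledge, neither \eq{eq:main} nor a chain rule that covers signed discrete approximations was known.

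Section \ref{sec:prelim} describes the model. Section \ref{sec:rule} defines the estimator and states the results. Section \ref{sec:appl} discusses prediction, filtering and the limits of the theory. All proofs are in Section \ref{sec:proof}.

\section{Preliminaries: kernel means and Bayesian networks}
\label{sec:prelim}

Let $V$ be the node set of a directed acyclic graph, with $|V|=N$. The parents and children of $v$ are $\pa(v)$ and $\ch(v)$, and $|\pa(v)|+|\ch(v)|\le\Delta$. The nodes are divided into hidden nodes $V_h$ and observed nodes $V_o$. Observed nodes have no children. Node $v$ carries a variable $X_v$ in a standard Borel space $\cX_v$ with a reference probability $\nu_v$. Products over a set $S$ of nodes are written $\cX_S$ and $\nu_S$. We write $x$ for the hidden values and $y$ for the observed values, with $x_v=y_v$ for $v\in V_o$.

The conditional law $P_v$ of $X_v$ given its parents has a jointly measurable density $p_v$ with respect to $\nu_v$. The joint law $P$ has density
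\[
 p(x,y)=\prod_{v\in V}p_v(x_v|x_{\pa(v)}).
\]

Each hidden node has a positive definite kernel $k_u$, with RKHS $\cH_u$ and feature map $\phi_u(z)=k_u(\cdot,z)$. We always assume the following.
\begin{description}
\item[(K)] The kernels are measurable, $k_u(z,z)\le1$, and $\cH_u$ is separable.
\end{description}
For $S\subset V_h$, the product kernel $k_S$ has RKHS $\cH_S=\bigotimes_{u\in S}\cH_u$, with $k_\emptyset=1$ and $\cH_\emptyset=\R$. If $\cG$ is a Hilbert space, an element of $\cH_S\otimes\cG$ is regarded as a $\cG$-valued function on $\cX_S$. By (K), fixing some or all of its arguments does not increase its norm.

The density of the observations $Y$ and the posterior kernel mean of $X_u$ are given by
\begin{equation}\label{eq:target}
 p(y)=\int p(x,y)\,d\nu_{V_h},\quad
 F_u(y)=\int\phi_u(x_u)p(x,y)\,d\nu_{V_h},\quad
 m_{u|y}=\frac{F_u(y)}{p(y)}.
\end{equation}
Thus $\langle f,m_{u|y}\rangle=\E[f(X_u)|Y=y]$ for $f\in\cH_u$.

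For each $v$ we have an i.i.d.\ training sample $(U_{vi},Z_{vi})_{i=1}^n$. Here $U_{vi}$ has some law $\mu_v$ on $\cX_{\pa(v)}$, and $Z_{vi}$ is drawn from $P_v(\cdot|U_{vi})$. Nothing is assumed about the dependence between the samples of different nodes. The test observation $Y$ is independent of all of them. The laws $\mu_v$, and the reference probabilities of the hidden nodes, need not be known. The setting of \cite{FSG} corresponds to one hidden node with one observed child.

Fix $B\ge1$. The two basic assumptions are a range condition and an overlap condition.
\begin{description}
\item[(R)] For every $v$ there is a measurable $\eta_v$ such that, for all $z$,
\[
 p_v(z|\cdot)=\int k_{\pa(v)}(\cdot,x')\eta_v(z,x')\,d\mu_v(x'),\qquad
 \|\eta_v(z,\cdot)\|_{L^2(\mu_v)}\le B.
\]
\item[(O)] For every $v$, $\nu_{\pa(v)}\ll\mu_v$ and $\|d\nu_{\pa(v)}/d\mu_v\|_{L^2(\mu_v)}\le B$.
\end{description}
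Condition (R) places $p_v(z|\cdot)$ in the range of the square root of the covariance operator of $\mu_v$. This is the regularity that \cite{FSG} requires of the prior density ratio. It implies $\|p_v(z|\cdot)\|_{\cH_{\pa(v)}}\le B$, and integration over $z$ shows that $1\in\cH_{\pa(v)}$.

For example, take tori with Sobolev kernels of order $t$ greater than half the dimension, and let $\mu_v$ have a density bounded below. Then (R) holds if $p_v(z|\cdot)$ has square integrable mixed derivatives up to order $2t$ in each parent, uniformly in $z$. No smoothness in $z$ is required at a hidden node.

All observed variables take values in one space $\cY$, of either of two types.
\begin{description}
\item[(Y)] Either $\cY$ is finite with at least two points, $\nu_v$ is uniform, and
$r_n=1/n$; or $\cY=[0,1]^d$, $\nu_v$ is Lebesgue measure, each function $p_v(\cdot|x)$ with $v\in V_o$ has H\"older norm of order $s>0$ at most $B$, and $r_n=n^{-2s/(2s+d)}$.
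\end{description}
Our sharp results also use positivity.
\begin{description}
\item[(P)] $p_v(z|x)\ge1/B$ for all $v,z,x$.
\end{description}
The letters $c$ and $C$ denote positive constants that depend only on $B$, $\Delta$, and either $|\cY|$ or $(s,d)$.

\section{Kernel expression of the posterior in a network}
\label{sec:rule}

\subsection{The estimator}

Let $G_v=(k_{\pa(v)}(U_{vi},U_{vj}))_{i,j}$ and $\mathbf k_v(x)=(k_{\pa(v)}(U_{vi},x))_i$. The weights of the conditional kernel mean are
\[
 \beta_v(x)=(G_v+n\lambda I_n)^{-1}\mathbf k_v(x).
\]
For a hidden node, fix any point $z_v\in\cX_v$ and set
\begin{equation}\label{eq:hid}
 \wh P_v(\cdot|x)=\delta_{z_v}+\sum_{i=1}^n\beta_{vi}(x)\,(\delta_{Z_{vi}}-\delta_{z_v}).
\end{equation}
For an observed node, set
\begin{equation}\label{eq:obs}
 \wh p_v(z|x)=1+\sum_{i=1}^n\beta_{vi}(x)\,\bigl(L(z,Z_{vi})-1\bigr).
\end{equation}
For finite $\cY$ we take $L(z,z')=|\cY|\,1\{z=z'\}$ and put $D=1$. For $\cY=[0,1]^d$ we divide $\cY$ into $D=J^d$ equal cubes, where $J=\lceil n^{1/(2s+d)}\rceil$. Then $L$ is the kernel of the orthogonal projection onto the functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube. In both cases $nr_n\le D\le Cnr_n$.

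The estimates (\ref{eq:hid}) and (\ref{eq:obs}) may be negative, but each has total mass exactly one. We substitute them into \eq{eq:target}:
\begin{equation}\label{eq:est}
 \wh p(y)=\int\prod_{v\in V_o}\wh p_v(y_v|x_{\pa(v)})\prod_{v\in V_h}\wh P_v(dx_v|x_{\pa(v)}).
\end{equation}
The vector $\wh F_u(y)$ is the same integral with the additional factor $\phi_u(x_u)$. The estimator $\wh m_{u|y}$ is the projection of $\wh F_u(y)/\wh p(y)$ onto the unit ball of $\cH_u$, and is zero if $\wh p(y)\le0$. All these integrals are finite sums over the training points and the points $z_v$.

\subsection{The minimax rate}

\begin{thm}\label{thm:upper}
Assume (R), (O), (Y) and (P). Let $\lambda=c_0\sqrt{r_n}$, where $c_0$ is a suitable constant depending only on $B$, $\Delta$, and $|\cY|$ or $(s,d)$. There is an event $\cE$, determined by the training data, with
\[
 \Pr(\cE^c)\le CN\exp(-c/\sqrt{r_n}),
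\]
on which $\wh p$ is a strictly positive probability density. Moreover, for all $n$ and $N$,
\begin{gather*}
 \E\Bigl[1_\cE\int p(y)\log\frac{p(y)}{\wh p(y)}\,d\nu_{V_o}\Bigr]\le CNr_n,\\
 \E\max_{u\in V_h}\|\wh m_{u|Y}-m_{u|Y}\|^2\le C\min\{1,Nr_n\}.
\end{gather*}
\end{thm}

A factor $N$ is natural for the joint law of all the observations. The next theorem shows that it is needed even for the posterior of a single bit.

\begin{thm}\label{thm:lower}
There are absolute constants $\Delta_0$ and $B_0$ with the following property. For either case of (Y), every $N\ge2$ and every $n\ge1$, there is a family of networks on one graph with at most $N$ nodes and degree at most $\Delta_0$, satisfying (R), (O), (Y) and (P) with $B=B_0$, and a hidden node $u$, such that
\[
 \inf_{\wh m}\sup\E\|\wh m-m_{u|Y}\|^2\ge c\min\{1,Nr_n\}.
\]
The supremum is over the family, and the infimum is over all functions of the training data and $Y$. The hidden variables are binary and their conditional laws are known. The bound holds with independent samples at all nodes. It also holds when the observed nodes share one conditional law and one sample.
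\end{thm}

These two theorems give \eq{eq:main} for $\Delta\ge\Delta_0$ and $B\ge B_0$. We add two complements. Without positivity, a sample size polynomial in $N$ still suffices. With weak dependence in the posterior, the factor $N$ disappears.

For hidden nodes $i\ne j$, let $\mathsf C_{ij}$ be the largest total variation distance between the conditional laws of $X_i$ given all other variables, over two configurations that differ only at $j$. Put $\mathsf C_{ii}=0$. Total variation is normalized to lie in $[0,1]$.

\begin{thm}\label{thm:variants}
Assume (R), (O) and (Y), and choose $\lambda$ as in Theorem \ref{thm:upper}. Let $u\in V_h$.
\begin{enumerate}
\item[(a)] Without assuming (P), $\ \E\|\wh m_{u|Y}-m_{u|Y}\|\le CN\sqrt{r_n}$.
\item[(b)] If (P) holds and $\max_i\sum_j\mathsf C_{ij}\le\alpha<1$, then
\[
 \E\bigl[1_\cE\|\wh m_{u|Y}-m_{u|Y}\|^2\bigr]\le Cr_n/(1-\alpha)^2.
\]
\end{enumerate}
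\end{thm}

\subsection{A chain rule for signed approximations}

The upper bounds follow from a deterministic result that is not tied to our choice of weights. Call a family of signed conditional measures $\wh P_v$ \emph{admissible} if
\[
 \wh P_v(dz|x)-P_v(dz|x)=q_v(z|x)\,\sigma_v(dz),\qquad \int q_v(z|\cdot)\,\sigma_v(dz)=0.
\]
Here $\sigma_v$ is a finite measure, equal to $\nu_v$ at observed nodes, and $z\mapsto q_v(z|\cdot)$ is Bochner integrable in $\cH_{\pa(v)}$. Our estimator is admissible, with $\sigma_v=\nu_v+\delta_{z_v}+\sum_i\delta_{Z_{vi}}$ at hidden nodes. For any admissible family, define $\wh p$, $\wh F_u$ and $\wh m_{u|y}$ as above.

We measure the error at a node in two ways. For hidden $v$ let
\[
 \psi_v(z)=\bigoplus_{j=0}^{\Delta+1}\phi_v(z)^{\otimes j},
\]
the feature map of the kernel $\sum_{j=0}^{\Delta+1}k_v^j$. Define functions on $\cX_{\pa(v)}$ by
\[
 e_v(x)=\int\psi_v(z)q_v(z|x)\,\sigma_v(dz)\quad(v\in V_h),\qquad
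 e_v(x)=q_v(y_v|x)\quad(v\in V_o).
\]
The \emph{strong error} is the RKHS norm $\eps_v=\sup_y\|e_v\|$. At a hidden node it is the Hilbert--Schmidt error of a conditional mean operator.

For $x\in\cX_{\pa(v)}$ and $u\in\pa(v)$, let $p_u[x]\in\cH_{\pa(u)\setminus\pa(v)}$ be the function $p_u(x_u|\cdot)$ with its arguments in $\pa(v)$ set to their values in $x$. The \emph{weak error} is
\[
 \omega_v(y)=\Bigl\|\int\chi_v(x)\otimes e_v(x)\,d\nu_{\pa(v)}(x)\Bigr\|,\qquad
 \chi_v(x)=\bigotimes_{u\in\pa(v)}\bigl(p_u[x]\otimes\psi_u(x_u)\bigr).
\]
At an observed node it depends only on $y_v$. At a hidden node it does not depend on $y$, and is the maximum mean discrepancy between $\nu_{\pa(v)}\otimes\wh P_v$ and $\nu_{\pa(v)}\otimes P_v$ for the feature map $\chi_v\otimes\psi_v$. If $\|p_u(z|\cdot)\|\le B$ for all $u$ and $z$, then
\begin{equation}\label{eq:b}
 \|\chi_v(x)\|\le b:=(B\sqrt{\Delta+2})^\Delta,\qquad \omega_v\le b\,\eps_v .
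\end{equation}

\begin{thm}\label{thm:chain}
Suppose that $\|p_v(z|\cdot)\|_{\cH_{\pa(v)}}\le B$ for all $v$ and $z$. There are constants $\theta\in(0,1)$ and $M$, depending only on $B$ and $\Delta$, such that every admissible family with $\max_v\eps_v\le\theta$ has the following properties.
\begin{enumerate}
\item[(i)] Under (P), there is a probability $Q$ on $\cX_V$ with a positive density, whose $Y$-marginal has density $\wh p$, and
\[
 \KL(P\|Q)\le2M^2\sum_v\E\,\omega_v(Y)^2 .
\]
Its posterior kernel means satisfy $\|\wh m_{u|y}-m^Q_{u|y}\|\le2M\max_v\omega_v(y)$ for all $u$ and $y$. Furthermore,
\[
 \E\max_u\|\wh m_{u|Y}-m_{u|Y}\|^2\le16M^2\sum_v\E\,\omega_v(Y)^2 .
\]
\item[(ii)] Without (P), $\ \E\|\wh m_{u|Y}-m_{u|Y}\|\le12M\sum_v\int\omega_v\,d\nu_{V_o}$ for every $u$.
\end{enumerate}
The expectations here are over $Y\sim P$ only.
\end{thm}

The strong errors need only lie below a threshold, and the weak errors determine the rate. The choice $\lambda=c_0\sqrt{r_n}$ exploits this: it is just large enough to keep the strong errors below $\theta$.

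\section{Bayesian inference with the estimator}
\label{sec:appl}

\subsection{Sequential prediction}

Order the observed nodes in any way as $1,\dots,T$. On $\cE$ the predictive densities $\wh p(y_t|y_1,\dots,y_{t-1})$ are positive and normalized. Theorem \ref{thm:upper} and the ordinary chain rule give
\[
 \E\Bigl[\frac{1_\cE}{T}\sum_{t=1}^T\KL\bigl(p(\cdot|Y_{1:t-1})\,\big\|\,\wh p(\cdot|Y_{1:t-1})\bigr)\Bigr]\le C\,\frac NT\,r_n .
\]
When a fixed fraction of the nodes is observed, the excess logarithmic loss per observation is thus $O(r_n)$.

The factor $N$ in the bound on $\Pr(\cE^c)$ comes from a union bound over the estimated conditional laws. If a bounded number of these are reused throughout the network, with the same kernels, that number replaces $N$. The guarantee is then uniform in the size of the network. This covers dynamic networks of any length and width.

\subsection{Application to state-space models}

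For a time invariant hidden Markov chain, we use one sample $(U_i,Z_i)$ of transitions and one sample of emissions. Let $Z_0$ be the fixed point in \eq{eq:hid}. For $0\le j\le n$ put $\Pi_{ij}=\beta_i(Z_j)$ if $i\ge1$, and $\Pi_{0j}=1-\sum_{i\ge1}\Pi_{ij}$. After the first transition, the unnormalized weights of the filter obey
\[
 \alpha^{(t+1)}=\mathrm{diag}\bigl(\wh p(y_{t+1}|Z_i)\bigr)_{i=0}^n\ \Pi\,\alpha^{(t)},
\]
where $\wh p(\cdot|\cdot)$ is the emission estimate (\ref{eq:obs}). Apart from the index $0$, the matrix $\Pi$ is the regularized transfer matrix of \cite{FSG}. Each step costs $O(n^2)$ and needs no new matrix inversion. By Theorem \ref{thm:variants}(a), the mean error at time $T$ is $O(T\sqrt{r_n})$. The chain need not mix, and the true filter need not be stable.

\subsection{Discussions concerning implementation and scope}

\eq{eq:est} is an inference problem in a discrete network with at most $n+1$ states per hidden node. It is solved exactly by variable elimination, in polynomial time when the moral graph has bounded treewidth. The statistical results hold for any treewidth, but we do not analyze approximate message passing.

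The constants grow quickly with $\Delta$ and $B$. The dimension of the hidden spaces does not enter the rate, but it does affect the smoothness demanded by (R), and typically the value of $B$. As in the theory of \cite{FSG}, hidden variables are visible during training and each individual sample is i.i.d. We do not know whether Theorem \ref{thm:variants}(a) is sharp.

\section{Proofs}
\label{sec:proof}

We first prove the chain rule. We then bound the local errors, deduce the upper bounds, and prove the lower bound.

\subsection{Expansion in clusters}

For $S\subset V$, let $p_S(y)$ and $F_{u,S}(y)$ be the two integrals in \eq{eq:target}, with $p_v$ replaced by $q_v$ and $\nu_v$ by $\sigma_v$ for each $v\in S$. Then $\wh p=\sum_Sp_S$ and $\wh F_u=\sum_SF_{u,S}$. Fix a topological order of $V$. Integrating the variables in reverse order gives
\begin{equation}\label{eq:mass}
 \int p_S\,d\nu_{V_o}=0\quad(S\ne\emptyset),\qquad \int\wh p\,d\nu_{V_o}=1.
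\end{equation}
Indeed, each node after the last node of $S$ contributes one, and that node contributes zero.

For $K\subset V$ define
\[
 I(K)=(K\cup\pa(K))\cap V_h,\qquad A(K)=K\cup\pa(K)\cup\ch(K)\cup\ch(\pa(K)).
\]
Every factor of the network that involves a variable in $I(K)$ has its index in $A(K)$. We have $A(K)=\bigcup_{v\in K}A(v)$ and $|A(v)|\le a:=1+\Delta^2$. Also, $w\in A(v)$ if and only if $v\in A(w)$.

Join distinct nodes $u$ and $v$ when $A(u)\cap A(v)\ne\emptyset$. This auxiliary graph has degree at most $a^2$. A \emph{cluster} is a nonempty connected set in it. At most $a^{4(k-1)}$ clusters of size $k$ contain a given node, because each is the range of a walk of length $2(k-1)$ from that node. A family $\Gamma$ of clusters is \emph{compatible} if the sets $A(K)$, $K\in\Gamma$, are disjoint. Taking connected components is a bijection from subsets of $V$ to compatible families.

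For a cluster $K$, integrate out the variables in $I(K)$:
\[
 \Phi_K=\int\prod_{v\in K}q_v\prod_{w\in A(K)\setminus K}p_w\ d\sigma_{K\cap V_h}\,d\nu_{I(K)\setminus K}.
\]
This is a function of the remaining variables. For $u\in I(K)$, let $\Phi_K^u\in\cH_u$ be the same integral with the additional factor $\phi_u(x_u)$. If $\Gamma$ is the family of components of $S$, Fubini's theorem gives
\begin{equation}\label{eq:factor}
 p_S(y)=\int\prod_{K\in\Gamma}\Phi_K\prod_{w\notin A(S)}p_w\ d\nu_{V_h\setminus I(S)}.
\end{equation}
The formula for $F_{u,S}$ differs in one factor. If $u\in I(K)$ for some $K\in\Gamma$, this $K$ is unique and $\Phi_K^u$ replaces $\Phi_K$. Otherwise $\phi_u(x_u)$ is inserted in the integrand.

\begin{lma}\label{lma:cluster}
Suppose that $\|p_v(z|\cdot)\|\le B$ and $\eps_v\le\theta$ for all $v$ and $z$. Let $v(K)$ be the first node of $K$ in the topological order. Then $|\Phi_K|$ and $\|\Phi^u_K\|$ are everywhere at most
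\[
 B^{a|K|}\,\theta^{|K|-1}\,\omega_{v(K)}(y).
\]
\end{lma}

\begin{proof}
We use an elementary fact about tensors. Take finitely many elements of Hilbert tensor products. Pair some of their tensor factors, so that each pair consists of two copies of one space in two different tensors. Contracting all the pairs gives a tensor whose norm is at most the product of the norms. To see this, absorb the tensors one at a time, each time contracting all pairs shared with those already absorbed, and apply $\|TT'\|_{HS}\le\|T\|_{HS}\|T'\|_{HS}$.

Write $\tilde p_w=q_w$ for $w\in K$, and $\tilde p_w=p_w$ otherwise. Attach to each $w\in A(K)$ the tensor
\[
 \tilde p_w(x_w|\cdot)\otimes\phi_w(x_w)^{\otimes|\ch(w)|}\quad(w\in I(K)),\qquad
 \tilde p_w(x_w|\cdot)\quad(w\notin I(K)).
\]
For each edge $w\to w'$ with $w\in I(K)$, pair one copy of $\phi_w(x_w)$ with the factor $\cH_w$ of $\tilde p_{w'}$. Arguments belonging to parents outside $I(K)$ are set to their given values, which does not increase norms. By the reproducing property, the contraction is the integrand of $\Phi_K$. For $\Phi^u_K$ we add one unpaired copy of $\phi_u(x_u)$.

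Each integration variable now occurs in exactly one tensor. Contraction is bounded and multilinear, so the tensors can be integrated before they are contracted. After integration, the tensor of $w\notin K$ has norm at most $B$. The tensor of $w\in K$ is $e_w$ or one of its direct summands, and has norm at most $\theta$.

Finally, merge the tensors of $v=v(K)$ and its parents, by contracting along all edges between these nodes. No parent of $v$ lies in $K$. The merged tensor is therefore
\[
 \int\bigotimes_{w\in\pa(v)}\bigl(p_w[x]\otimes\phi_w(x_w)^{\otimes j_w}\bigr)\otimes e_v'(x)\,d\nu_{\pa(v)}(x),
\]
where $0\le j_w\le\Delta+1$ and $e_v'$ is $e_v$ or one of its direct summands. This is a direct summand of the vector defining $\omega_v(y)$, so its norm is at most $\omega_v(y)$. Each remaining pair joins two different tensors. The fact above and $|A(K)|\le a|K|$ give the claim.
\end{proof}

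We now fix the constants:
\[
 M=4a(2B^2)^a,\qquad \theta=\min\Bigl\{\frac1{2a^4(2B^2)^a},\ \frac1{2Mb}\Bigr\}.
\]
Define
\[
 M_{uv}=\sum_{K:\ u\in A(K),\ v(K)=v}(2B^2)^{a|K|}\theta^{|K|-1},\qquad
 \Omega_u(y)=\sum_vM_{uv}\,\omega_v(y),
\]
where $K$ ranges over clusters. If $u\in A(K)$, then $K$ meets $A(u)$. Hence clusters of size $k$ contribute at most $a\cdot a^{4(k-1)}$ terms to a row sum of $(M_{uv})$, and at most $ak\cdot a^{4(k-1)}$ terms to a column sum. All row and column sums are thus at most $a(2B^2)^a\sum_{k\ge1}k2^{1-k}=M$. By \eq{eq:b} and the Cauchy--Schwarz inequality, if $\max_v\eps_v\le\theta$ then
\begin{equation}\label{eq:Omega}
 \Omega_u\le M\max_v\omega_v\le\tfrac12,\qquad \sum_u\Omega_u^2\le M^2\sum_v\omega_v^2.
\end{equation}

The next lemma is a form of the classical positivity criterion for polymer partition functions \cite{KP}. Its proof is the induction of Dobrushin \cite{Dobrushin}; see also \cite{SS}. We keep track of the remainder after the linear term.

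\begin{lma}\label{lma:polymer}
Let real numbers $\xi_K$ satisfy $\sum_{K:u\in A(K)}2^{|A(K)|}|\xi_K|\le\Omega_u\le1/2$ for all $u\in V$. For $U\subset V$ put
\[
 \Xi(U)=\sum_\Gamma\prod_{K\in\Gamma}\xi_K,
\]
where $\Gamma$ runs over the compatible families with $A(K)\subset U$ for all $K\in\Gamma$, including the empty family. Then $\Xi(U)>0$, and
\[
 \Bigl|\frac{\Xi(U)}{\Xi(U\setminus u)}-1\Bigr|\le\Omega_u\quad(u\in U),\qquad
 \log\Xi(V)\ge\sum_K\xi_K-2\sum_u\Omega_u^2 .
\]
\end{lma}

\begin{proof}
We use induction on $|U|$, starting from $\Xi(\emptyset)=1$. A compatible family contains at most one $K$ with $u\in A(K)$. Therefore
\[
 \frac{\Xi(U)}{\Xi(U\setminus u)}-1=\sum_{K:\ u\in A(K)\subset U}\xi_KR_K,\qquad
 R_K=\frac{\Xi(U\setminus A(K))}{\Xi(U\setminus u)}.
\]
Remove the nodes of $A(K)\setminus u$ one at a time. By induction, $R_K=\prod_{j\in A(K)\setminus u}(1+t_j)^{-1}$ with $|t_j|\le\Omega_j\le1/2$. It follows that
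\[
 0<R_K\le2^{|A(K)|},\qquad |R_K-1|\le2^{|A(K)|}\sum_{j\in A(K)}\Omega_j .
\]
The first bound completes the induction.

Now build $V$ by adding one node at a time, and apply $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ to each ratio. Each cluster occurs exactly once, when the last node of $A(K)$ is added. Thus
\[
 \log\Xi(V)\ge\sum_K\xi_K-\sum_K2^{|A(K)|}|\xi_K|\sum_{j\in A(K)}\Omega_j-\sum_u\Omega_u^2 .
\]
Exchanging the order of summation bounds the double sum by $\sum_j\Omega_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
(i) Let $\Phi_K^0=\int\prod_{w\in A(K)}p_w\,d\nu_{I(K)}$. By (P), $\Phi^0_K\ge B^{-a|K|}$. Put $\xi_K=\Phi_K/\Phi_K^0$ and $\xi_K^u=\Phi_K^u/\Phi_K^0$. Lemma \ref{lma:cluster} gives
\begin{equation}\label{eq:xi}
 |\xi_K|,\ \|\xi^u_K\|\le B^{2a|K|}\theta^{|K|-1}\omega_{v(K)}(y).
\end{equation}
By \eq{eq:Omega}, Lemma \ref{lma:polymer} applies at every point $(x,y)$.

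In \eq{eq:factor} write $\Phi_K=\xi_K\Phi_K^0$. None of the functions $\xi_K$, $K\in\Gamma$, depends on the variables in $I(S)$. Restoring the integrals that define the $\Phi_K^0$, we obtain
\[
 p_S(y)=\int\prod_{K\in\Gamma}\xi_K\ p(x,y)\,d\nu_{V_h},\qquad
 \wh p(y)=\int\Xi(V)\,p(x,y)\,d\nu_{V_h}.
\]
Define $dQ=\Xi(V)\,dP$. By Lemma \ref{lma:polymer} and \eq{eq:mass}, $Q$ is a probability with a positive density, and its $Y$-marginal has density $\wh p$. Taking $S=K$ in \eq{eq:mass} shows that $\int\xi_K\,dP=0$ for every cluster. Hence
\begin{equation}\label{eq:KL}
 \KL(P\|Q)=-\int\log\Xi(V)\,dP\le2\,\E\sum_u\Omega_u(Y)^2 .
\end{equation}

The same argument for $\wh F_u$ gives
\[
 \wh F_u(y)=\int\Bigl[\phi_u(x_u)\Xi(V)+\!\!\sum_{K:\,u\in I(K)}\!\!\bigl(\xi^u_K-\phi_u(x_u)\xi_K\bigr)\,\Xi(V\setminus A(K))\Bigr]p(x,y)\,d\nu_{V_h}.
\]
The first term integrates to $\wh p(y)\,m^Q_{u|y}$. Lemma \ref{lma:polymer} gives $0<\Xi(V\setminus A(K))\le2^{|A(K)|}\Xi(V)$. By \eq{eq:xi}, the sum over $K$ therefore has norm at most $2\Omega_u(y)\Xi(V)$. Since $m^Q_{u|y}$ lies in the unit ball, projection does not increase the distance to it, and
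\begin{equation}\label{eq:local}
 \|\wh m_{u|y}-m^Q_{u|y}\|\le2\Omega_u(y).
\end{equation}
By Pinsker's inequality, $\|m^Q_{u|y}-m_{u|y}\|^2\le2\KL(P(\cdot|y)\|Q(\cdot|y))$ for all $u$. The mean of this conditional divergence is at most $\KL(P\|Q)$. Eqs.~(\ref{eq:KL}) and (\ref{eq:local}) now yield
\[
 \E\max_u\|\wh m_{u|Y}-m_{u|Y}\|^2\le16\,\E\sum_u\Omega_u(Y)^2 .
\]
All the claims in (i) follow from \eq{eq:Omega}.

(ii) Put $\bar\omega_v=\int\omega_v\,d\nu_{V_o}$. The product $\prod_{w\notin A(S)}p_w$ is a probability density with respect to $\nu_{V\setminus I(S)}$. It does not involve $y_v$ for any observed $v\in S$, since observed nodes have no children. By \eq{eq:factor} and Lemma \ref{lma:cluster}, both $\int|p_S|\,d\nu_{V_o}$ and $\int\|F_{u,S}\|\,d\nu_{V_o}$ are at most
\[
 \prod_{K\in\Gamma}B^{a|K|}\theta^{|K|-1}\bar\omega_{v(K)} .
\]
The sum of these factors over all clusters is at most $\sum_vM_{vv}\bar\omega_v\le t:=M\sum_v\bar\omega_v$. Summing over nonempty $S$ shows that $\int|\wh p-p|\,d\nu_{V_o}$ and $\int\|\wh F_u-F_u\|\,d\nu_{V_o}$ are at most $e^t-1$.

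Considering the cases $\wh p\ge p/2$ and $\wh p<p/2$ separately, we find
\[
 p(y)\|\wh m_{u|y}-m_{u|y}\|\le2\|\wh F_u(y)-F_u(y)\|+4|\wh p(y)-p(y)|
\]
whenever $p(y)>0$. The mean error is thus at most $\min\{2,6(e^t-1)\}\le12t$.
\end{proof}

\subsection{The error at one node}

We use the integral operator method of \cite{SZ,CDV} and two concentration inequalities. One is the bounded differences inequality. The other is Theorem 1.1(c) of Klein and Rio \cite{KR}, in the following form. Let $W$ be a sum of independent centered vectors in a separable Hilbert space, each of norm at most $b_0$, and let $v_0\ge\sup_{\|g\|\le1}\E\langle g,W\rangle^2$. Then, for $t>0$,
\begin{equation}\label{eq:KR}
 \Pr(\|W\|\ge\E\|W\|+t)\le\exp\Bigl(-\frac{t^2}{2v_0+4b_0\E\|W\|+3b_0t}\Bigr).
\end{equation}

\begin{lma}\label{lma:ridge}
Let $k$ satisfy (K), with RKHS $\cH$ and feature map $\phi$. Let $(U_i,T_i)_{i=1}^n$ be i.i.d., with $U_i\sim\mu$ and $T_i$ in a separable Hilbert space $\cG$. Suppose that $\|T_i\|\le\tau$, that $\E[\|T_i\|^2|U_i]\le\tau$, and that $\E[T_i|U_i]=h(U_i)$, where
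\[
 h=\int\phi\otimes\eta\,d\mu,\qquad\|\eta\|_{L^2(\mu)}\le R.
\]
Let $\wh h=\sum_i\beta_i\otimes T_i$, with the ridge weights $\beta_i$ for some $\lambda\ge n^{-1/2}$.
\begin{enumerate}
\item[(a)] For every function $g\in L^2(\mu)$ with values in a separable Hilbert space,
\[
 \E\Bigl\|\int g\otimes(\wh h-h)\,d\mu\Bigr\|^2\le8\|g\|_{L^2(\mu)}^2\Bigl(\frac\tau n+R^2\lambda^2\Bigr).
\]
\item[(b)] If $\max\{\sqrt\tau/(\lambda\sqrt n),\,R\sqrt\lambda\}\le t\le1$, then
\[
 \Pr\bigl(\|\wh h-h\|_{\cH\otimes\cG}>5t\bigr)\le e^{-n\lambda t^2/(15\tau)}+e^{-2n\lambda t^2/R^2}.
\]
\end{enumerate}
\end{lma}

\begin{proof}
Let $\iota:\cH\to L^2(\mu)$ be the inclusion, $C_\mu=\iota^*\iota$, and $\wh C=n^{-1}\sum_i\phi(U_i)\otimes\phi(U_i)$. These operators act on vector-valued functions through the first tensor factor. We have $\beta_i=n^{-1}(\wh C+\lambda)^{-1}\phi(U_i)$. For $g\in L^2(\mu)$ put
\[
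 g_\lambda=(C_\mu+\lambda)^{-1}\iota^*g,\qquad
 \wh g_\lambda=(\wh C+\lambda)^{-1}\iota^*g,\qquad
 \zeta_g=\|(C_\mu-\wh C)g_\lambda\| .
\]
Spectral calculus gives $\|g_\lambda\|_{L^2}\le\|g\|_{L^2}$ and $\|g_\lambda\|\le\|g\|_{L^2}/(2\sqrt\lambda)$. Since $(C_\mu-\wh C)g_\lambda$ is a centered empirical mean, $\E\zeta_g^2\le\|g\|^2_{L^2}/n$. The identity $\wh g_\lambda-g_\lambda=(\wh C+\lambda)^{-1}(C_\mu-\wh C)g_\lambda$ shows that
\[
 \sup_x\|\wh g_\lambda(x)-g_\lambda(x)\|\le\|\wh g_\lambda-g_\lambda\|\le\zeta_g/\lambda .
\]
As $n\lambda^2\ge1$, it follows that
\begin{equation}\label{eq:stable}
 \E\|\wh g_\lambda\|_{L^2}^2\le4\|g\|_{L^2}^2,\qquad
 \E\,\frac1n\sum_i\|\wh g_\lambda(U_i)\|^2\le4\|g\|_{L^2}^2 .
\end{equation}

Since $h=\iota^*\eta$, we can write
\[
 \wh h-h=W-\lambda\wh\eta_\lambda,\qquad W=\sum_i\beta_i\otimes(T_i-h(U_i)).
\]
We have $\int g\otimes W\,d\mu=n^{-1}\sum_i\wh g_\lambda(U_i)\otimes(T_i-h(U_i))$. Given $U_1,\dots,U_n$, the summands are independent and centered. By \eq{eq:stable}, the second moment of this integral is at most $4\tau\|g\|_{L^2}^2/n$. By the Cauchy--Schwarz inequality and \eq{eq:stable}, the second moment of $\lambda\int g\otimes\wh\eta_\lambda\,d\mu$ is at most $4\lambda^2R^2\|g\|^2_{L^2}$. This proves (a).

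For (b), note that $\|\wh h-h\|\le\|W\|+R\sqrt\lambda/2+\zeta_\eta$. We have $\|\beta_i\|\le1/(n\lambda)$ and
\[
 \Bigl\|\sum_i\beta_i\otimes\beta_i\Bigr\|_{\rm op}=\frac1n\bigl\|\wh C(\wh C+\lambda)^{-2}\bigr\|_{\rm op}\le\frac1{4n\lambda}.
\]
Given $U_1,\dots,U_n$, \eq{eq:KR} therefore applies with $b_0=2\tau/(n\lambda)$, $v_0=\tau/(4n\lambda)$, and mean norm at most $\sqrt\tau/(\lambda\sqrt n)\le t$. It gives $\Pr(\|W\|>2t)\le e^{-n\lambda t^2/(15\tau)}$.

Changing one $U_i$ changes $\zeta_\eta$ by at most $R/(n\sqrt\lambda)$, and $\E\zeta_\eta\le R/\sqrt n\le t$. The bounded differences inequality gives $\Pr(\zeta_\eta>2t)\le e^{-2n\lambda t^2/R^2}$, which proves (b).
\end{proof}

\begin{prop}\label{prop:local}
Assume (R), (O) and (Y). There is a constant $c_0\ge1$ such that, with $\lambda=c_0\sqrt{r_n}$, the estimates (\ref{eq:hid}) and (\ref{eq:obs}) satisfy
\[
 \Pr(\eps_v>\theta)\le Ce^{-c/\sqrt{r_n}},\qquad \E\,\omega_v(y)^2\le Cr_n
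\]
for every $v$ and $y$.
\end{prop}

\begin{proof}
For hidden $v$, apply Lemma \ref{lma:ridge} with $T_i=\psi_v(Z_{vi})-\psi_v(z_v)$. Then $e_v=\wh h-h$. The hypotheses hold with $\tau\le C$ and, by (R), with $R\le C$.

For observed $v$ and $z\in\cY$, take $T_i=L(z,Z_{vi})-1$, and write $h_z$ and $\wh h_z$ for the corresponding functions. By scaling, $|L|\le CD$ and $\int|L(z,z')|\,d\nu_v(z')\le C$. Since $p_v\le B$, the hypotheses hold with $\tau\le CD\le Cnr_n$ and $R\le C$. At $y_v=z$ we have
\[
 e_v=(\wh h_z-h_z)+f_z,\qquad f_z=\int L(z,z')p_v(z'|\cdot)\,d\nu_v(z')-p_v(z|\cdot).
\]
For finite $\cY$, $f_z=0$. Otherwise $L$ reproduces polynomials on each cube, and Taylor's theorem gives $\sup_x|f_z(x)|\le CJ^{-s}\le C\sqrt{r_n}$. By (R), $f_z=\iota^*\eta'$ for some $\eta'$ with $\|\eta'\|_{L^2}\le C$. Hence
\[
 \|f_z\|^2_{\cH_{\pa(v)}}=\langle f_z,\eta'\rangle_{L^2(\mu_v)}\le C\sqrt{r_n}.
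\]

To bound the weak error, use Lemma \ref{lma:ridge}(a) with $g=\chi_v\,d\nu_{\pa(v)}/d\mu_v$. Its norm is at most $bB$ by (O). The term $f_z$ adds at most $Cb\sqrt{r_n}$ to $\omega_v$. Thus $\E\,\omega_v(y)^2\le Cr_n$ once $c_0$ is fixed.

For the strong error in the continuous case, observe that $z\mapsto\wh h_z-h_z$ is a vector-valued polynomial of bounded degree on each cube. By Lagrange interpolation, its supremum norm is at most $C$ times its maximum over a fixed set of at most $CD$ points. For finite $\cY$ there are only $|\cY|$ points to consider.

Choose $t$ to be a sufficiently small constant multiple of $\theta$. Then choose $c_0$ so large that $\sqrt\tau/(\lambda\sqrt n)\le t$ in all cases, which is possible since $\tau\le Cnr_n$. For $n$ above a constant, we also have $R\sqrt\lambda\le t$ and $\|f_z\|\le\theta/2$. Lemma \ref{lma:ridge}(b) and a union bound give $\Pr(\eps_v>\theta)\le CDe^{-c/\sqrt{r_n}}$. The factor $D$ is polynomial in $1/r_n$, and is absorbed by changing the constants. Enlarging $C$ covers the remaining values of $n$.
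\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\cE=\{\max_v\eps_v\le\theta\}$. Proposition \ref{prop:local} gives the bound on $\Pr(\cE^c)$. On $\cE$, apply Theorem \ref{thm:chain}(i), noting that the divergence between the $Y$-marginals is at most $\KL(P\|Q)$. Take expectations over the training data, using $\E\,\omega_v(y)^2\le Cr_n$ for each $v$ separately. No independence between nodes is needed. Finally, the squared error is always at most $4$, and $\Pr(\cE^c)\le CNr_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variants}]
Part (a) follows in the same way from Theorem \ref{thm:chain}(ii).

For (b) we use Dobrushin's comparison theorem \cite[Theorem 8.20]{Georgii}, which says the following. Consider two probabilities on a finite product space. Suppose that the single-site conditional laws of the first have influences bounded by $\mathsf C$, with row sums at most $\alpha<1$. Suppose also that the conditional laws of the two probabilities at site $j$ always differ by at most $d_j$ in total variation. Then their marginals at $u$ differ by at most $\sum_j[(I-\mathsf C)^{-1}]_{uj}d_j$ in total variation.

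On $\cE$, apply this to $P(\cdot|y)$ and $Q(\cdot|y)$. Let $S_j=\{j\}\cup\ch(j)$. The function $\Xi(V\setminus S_j)$ does not depend on $x_j$. By Lemma \ref{lma:polymer},
\[
 |\log\Xi(V)-\log\Xi(V\setminus S_j)|\le2\sum_{w\in S_j}\Omega_w(y).
\]
The ratio of the two conditional densities at $j$ is therefore at least $\exp(-4\sum_{w\in S_j}\Omega_w)$, so we may take $d_j=4\sum_{w\in S_j}\Omega_w(y)$. With \eq{eq:local} this gives
\[
 \|\wh m_{u|y}-m_{u|y}\|\le2\Omega_u(y)+8\sum_j[(I-\mathsf C)^{-1}]_{uj}\sum_{w\in S_j}\Omega_w(y).
\]
The rows of $(M_{uv})$ sum to at most $M$, and those of $(I-\mathsf C)^{-1}$ to at most $1/(1-\alpha)$. Minkowski's inequality and Proposition \ref{prop:local} complete the proof.
\end{proof}

\subsection{The lower bound}

Under (P), a bit cannot be copied without noise. To make its posterior sensitive to all the observations, we spread it through an error-correcting network. Restoring a bit by majorities along an expander is an idea of Pippenger \cite{Pippenger}, and was used for broadcasting in \cite{MMP}. We combine it with Assouad's method \cite{Tsybakov}.

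\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The hidden network.} For every size there is a $256$-regular bipartite multigraph with equal sides whose nontrivial singular values are at most $2\sqrt{255}$ \cite{MSS}. Its averaging operator thus has norm at most $1/8$ on vectors of mean zero. Suppose that at most a quarter of the vertices on one side are marked. The indicator of the marked set has variance at most $1/4$, so its neighborhood averages have variance at most $1/256$. By Chebyshev's inequality, at most $1/16$ of the vertices on the other side have half or more of their neighbors marked.

Let $N_0=2^{j_0}$ be the largest power of two with $3N_0-1\le N$, so that $N_0\ge N/6$. For $0\le j\le j_0$, layer $j$ has $2^j$ hidden variables with values $\pm1$. The single variable $X_0$ of layer $0$ is uniform. From layer $j$, form $2^j$ majority votes along the above multigraph, breaking ties by a fixed rule. Each vote is copied to two nodes of layer $j+1$, and each copy is flipped independently with probability $1/512$. The votes are not nodes themselves. All degrees are at most $\Delta_0=768$.

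By Chebyshev's inequality, the fraction of flips in layer $j\ge1$ exceeds $3/16$ with probability at most $2^{-j}/8$. With probability at least $7/8$ this happens in no layer. In that case, by induction, at most a quarter of each layer differs from $X_0$. For $v$ in the last layer put $c_v=\E[X_0X_v]$. The average of the $c_v$ is at least $\frac78\cdot\frac12-\frac18\ge\frac14$, and hence
\begin{equation}\label{eq:cv}
 \sum_vc_v^2\ge N_0/16 .
\end{equation}

\emph{The observations.} Take functions $b_1,\dots,b_D$ on $\cY$ with disjoint supports, such that $|b_j|\le1$, $\int b_j=0$ and $\int b_j^2=\kappa/D$ for a constant $\kappa\in(0,1]$. On $[0,1]^d$ these are copies of one smooth compactly supported function, rescaled to the $D$ cubes. Each node $v$ of the last layer receives an observed child, whose value we denote by $y_v$, with density
\[
 1+x_vg_v(y_v),\qquad g_v=\gamma\sum_{j=1}^D\varsigma_{vj}b_j,\qquad \gamma^2=c_1\min\{1/N,r_n\}.
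\]
The signs $\varsigma_{vj}=\pm1$ are unknown, and $c_1\le1/16$ is a small constant. In the continuous case $\gamma J^s\le2^s\sqrt{c_1}$, so the H\"older norms are at most $2$ for small $c_1$.

Take all $\mu_v$ and $\nu_v$ uniform, and $k_u(x,x')=1\{x=x'\}$. Then (O) is immediate, and (R) holds with $\eta_v=2^{|\pa(v)|}p_v$. All the assumptions therefore hold with an absolute constant $B_0$.

Give the signs independent uniform priors. For the version with one shared sample, take $\varsigma_{vj}=\varsigma_j$ instead; the rest of the proof is the same. Flipping one sign changes the law of the training data by at most $8n\gamma^2\kappa/D\le8c_1$ in Kullback--Leibler divergence, and so by at most $1/2$ in total variation. Every real-valued estimator of a sign consequently has mean squared error at least $1/2$.

\emph{Linearization of the posterior.} Put $\rho=N_0\kappa\gamma^2\le c_1$. We have $f(y):=\E[X_0|Y=y]=F(y)/p(y)$, where
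\[
 p(y)=\E\prod_v(1+X_vg_v(y_v)),\qquad F(y)=\E\Bigl[X_0\prod_v(1+X_vg_v(y_v))\Bigr].
\]
Let $\ell(y)=\sum_vc_vg_v(y_v)$. The products $\prod_{v\in S}g_v(y_v)$ are orthogonal in $L^2(\nu_{V_o})$, with squared norms $(\rho/N_0)^{|S|}$. Since $\E X_0=0$, expansion gives
\[
 \|p-1\|_2^2\le e^\rho-1\le2\rho,\qquad \|F-\ell\|_2^2\le e^\rho-1-\rho\le\rho^2,\qquad \|\ell\|_2^2\le\rho .
\]
Under $\nu_{V_o}$ the terms of $\ell$ are independent and centered, so $\|\ell\|_4^4\le3\rho^2+\gamma^2\rho\le C\rho^2$.

For the rest of the proof, expectations are over the signs, the training data, and an independent $y\sim\nu_{V_o}$. The Bayes risk of an estimator $\wh f$ is then $\mathcal R=\E[p\,(\wh f-f)^2]$. Fix $t\ge1$, and let $\tilde f$ be $\wh f$ truncated at $\pm(t+1)\sqrt\rho$. Apply Bessel's inequality to the orthogonal functions $b_j(y_v)$. The bound for estimating each sign and \eq{eq:cv} give
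\begin{equation}\label{eq:assouad}
 \E(\tilde f-\ell)^2\ge\frac12\sum_{v,j}c_v^2\gamma^2\frac\kappa D\ge\frac\rho{32}.
\end{equation}

Where $p\ge1/2$, we have $|f-\ell|\le2|F-\ell|+2|\ell||p-1|$. The right side has mean at most $5\rho$. By Markov's inequality, the event
\[
 G=\{p\ge1/2,\ |f-\ell|\le\rho^{3/4},\ |\ell|\le t\sqrt\rho\}
\]
fails with probability $\pi\le8\rho+5\rho^{1/4}+C/t^4$. On $G$ we have $|f|\le(t+1)\sqrt\rho$, so $|\tilde f-f|\le|\wh f-f|$ and
\[
 (\tilde f-\ell)^2\le4p\,(\wh f-f)^2+2\rho^{3/2}.
\]
On $G^c$ we use the truncation and the fourth moment of $\ell$. Together with \eq{eq:assouad}, this gives
\[
 \frac\rho{32}\le4\mathcal R+2\rho\bigl(\sqrt\rho+(t+1)^2\pi+\sqrt{C\pi}\bigr).
\]
Choose first $t$ large and then $c_1$ small, so that the last term is at most $\rho/64$. Then $\mathcal R\ge\rho/256\ge c\min\{1,Nr_n\}$.

Finally, $f(y)$ is the inner product of $m_{0|y}$ with the function $x\mapsto x$, whose RKHS norm is $\sqrt2$. Any estimator of $m_{0|Y}$ thus gives an estimator of $f$ with at most twice its risk, and the theorem follows.
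\end{proof}

\end{document}
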